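\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\pmin}{\pi_{\min}}

\title{The Probabilistic Profitable Tour Problem on a tree:\\ solving for all unit travel costs at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the probabilistic profitable tour problem, a company commits in advance to a subset of customers, who then request service independently with known probabilities. The goal is to maximize expected prizes minus expected travel cost. Angelelli, Mansini and Rizzi solved the problem on a tree with $n$ nodes in $O(n^2)$ time, for one given cost per unit of distance. We solve it exactly for \emph{all} values of the unit cost at once. Our algorithm is deterministic and uses $O(n\log^5 n\cdot\log(nL/\pmin))$ arithmetic operations, where the data are rationals of $L$ bits and $\pmin$ is the smallest request probability. This is $O(n\log^6n)$ when $L$ and $1/\pmin$ are polynomial in $n$, whereas repeated use of the quadratic algorithm gives $O(n^3)$. The key fact is that, on a path, approximate prizes suffice to order the customers so that an exactly optimal set is a prefix.
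\end{abstract}

\section{Introduction}

In a routing problem with profits, the decision maker chooses whom to visit as well as how, and weighs the prizes collected against the cost of the route \citep{FDG05}. The profitable tour problem maximizes the difference between the two. It is NP-hard in general, and its complexity on special networks is examined by \cite{ABST14}.

Uncertain requests are often handled by a priori optimization, in which one decision is taken before the requests are known and is then adapted to each outcome \citep{BJO90}. This leads to the Probabilistic Profitable Tour Problem (PPTP), considered by \cite{ZWL17}. In the version studied here, a company signs service contracts with some of its potential customers. Each day it makes a cheapest tour through those who have called, and collects their prizes. The contracts should maximize the expected daily profit.

\cite{AMR23} solved the PPTP on a line in quadratic time and described its space of optimal solutions. Our starting point is the main theorem of \cite{AMR22}: on a tree with $n$ nodes (PPTP-T), an optimal set can be found in $O(n^2)$ time.

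That theorem takes the cost $\lambda$ of a unit of distance as given. When long-term contracts are negotiated, one also wants to know up to which value of $\lambda$ each customer is worth keeping. The optimal sets for different $\lambda$ are nested, so the method of \cite{ES76} finds them all by solving $O(n)$ instances; see also the decomposition algorithm of \cite{F80}. This takes $O(n^3)$ time, and even a linear-time algorithm for a single $\lambda$ would give only a quadratic bound in this way. Faster parametric methods are known in related settings. For deterministic requests on a tree, \cite{K03} maximize the ratio of revenue to cost in $O(n\log n)$ time. \cite{A21} solve parametric submodular problems in about the time of a maximum flow when the objective is a sum of polynomially bounded terms on $O(1)$ elements each. In PPTP-T, however, a single edge may couple all the customers.

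In this paper we solve PPTP-T exactly for all $\lambda>0$ with
\[
O(n\Lambda\log^5 n)\ \text{arithmetic operations},\qquad \Lambda=\log_2(nL/\pmin),
\]
where the data are rationals of $L$ bits and $\pmin$ is the smallest probability (Theorem~\ref{T:main}). The bound is not strongly polynomial, although prizes and distances enter it only through the logarithm of their bit length. It is near-linear when $\Lambda$ is polylogarithmic in $n$. It stays below the single-cost bound of \cite{AMR22} as long as $\Lambda=o(n/\log^5n)$. Within the same bound we also solve the probabilistic counterpart of the ratio problem of \cite{K03}.

We use the supermodularity of the profit and the nested description of a sub-tree, both due to \cite{AMR22}. We also use parametric search \citep{M79,M83}, combined with the repeated removal of leaf paths that is familiar from tree partitioning \citep{FZ17}. Parametric search is efficient when comparisons can be grouped into few batches, whereas dynamic programming along a path makes them one after another. Our main new step, Proposition~\ref{P:order}, removes this obstacle. The dynamic program is run on approximate prizes, and only the choice among the prefixes of one ordering is left to be made exactly.

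Section~\ref{S:def} fixes the notation and states the problem. Section~\ref{S:prop} develops the properties of optimal sets. Section~\ref{S:alg} presents the algorithm and its analysis, and Section~\ref{S:concl} concludes. Three auxiliary proofs are in the Appendix.

\section{Notation and problem definition}\label{S:def}

\subsection{Notation}

The network is a tree with $n\ge2$ nodes, rooted at the depot. A nonempty set $V$ of nodes are customers, and the others are bifurcations. Customer $v$ calls with probability $\pi_v\in(0,1]$, independently of the others, and then pays the prize $p_v>0$. Edge $e$ has cost $c_e\ge0$, which covers both directions of travel. Table~\ref{tab} lists the remaining notation.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|}\hline
\textbf{Notation}&\textbf{Description}\\ \hline\hline
$V_e$& customers separated from the root by edge $e$\\ \hline
$q_v=1-\pi_v$& probability that $v$ does not call\\ \hline
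$Q(S)=\prod_{v\in S}q_v$& probability that nobody in $S$ calls\\ \hline
$\pmin$& smallest probability $\pi_v$ in the input\\ \hline
$\kappa=1+\pmin/2$& accuracy factor; note that $\kappa^2(1-\pmin)\le1$\\ \hline
$L$& bound on the bit length of input numerators and denominators\\ \hline
$\Lambda$& $\log_2(nL/\pmin)$\\ \hline
\end{tabular}
\caption{Main notation}\label{tab}
\end{table}

\subsection{Problem definition}

A cheapest tour uses $e$ exactly when some selected customer in $V_e$ calls. The expected revenue and cost of a selection $S\subseteq V$ are therefore
\[
R(S)=\sum_{v\in S}p_v\pi_v,\qquad C(S)=\sum_e c_e\bigl(1-Q(S\cap V_e)\bigr).
\]
We want to solve
\begin{equation}\label{eq:problem}
z(\lambda)=\max_{S\subseteq V}\ \bigl(R(S)-\lambda C(S)\bigr)\qquad\text{for every }\lambda>0 .
\end{equation}
The problem of \cite{AMR22} is the case $\lambda=1$. It is convenient to put $\mu=1/\lambda$ and to maximize $\mu R(S)-C(S)$. As in that paper, time means the number of arithmetic operations and comparisons.

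The optimal set can change at values of $\mu$ that are exponentially close, even with $L=O(1)$ and all probabilities equal to $1/2$. For example, place $m$ customers of prize $2$ at the end of a unit edge, joined by edges of cost zero, and a customer of prize $1$ one unit further. The last customer is selected from $\mu=1+2^{-m}$ on. A customer of prize $1$ on a separate unit edge at the depot is selected from $\mu=1$ on. Thus a polylogarithmic number of bisection steps on $\mu$ does not solve \eqref{eq:problem}.

\section{Properties}\label{S:prop}

We work with a slightly larger class of problems. An \emph{instance} is a rooted tree with nonnegative edge costs and with customers on its nodes, possibly several on one node. Customer $v$ has a number $q_v\in[0,1-\pmin]$ and a real \emph{gain} $g_v$. In the input instance, $g_v=\mu p_v\pi_v$. For an \emph{entry cost} $y\ge0$, the value of a set $S$ is
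\[
F(S;y)=\sum_{v\in S}g_v-C(S)+yQ(S).
\]
Up to the additive constant $y$, this is the profit of $S$ when reaching the root costs $y$. The \emph{characteristic function} of the instance is $K(y)=\max_SF(S;y)$. The entry cost corresponds to the distance from the depot minus the bonus in \cite{AMR22}.

\subsection{Optimal sets and thresholds}

Part (a) of the next proposition and the monotonicity in $y$ are from \cite{AMR22}. Part (b) is a case of the monotonicity principle of \cite{T78}. A short proof is given in the Appendix.

\begin{proposition}\label{P:basic}
The following hold for every instance and every $y\ge0$.
\begin{itemize}
\item[(a)] There is an optimal set $S(y)$, called \emph{maximal}, that contains every optimal set.
\item[(b)] The maximal optimal set can only grow when gains are raised, or when edge costs or the entry cost are lowered.
\item[(c)] For $A\subseteq B$, let the \emph{minor} $[A,B]$ be the instance with customers $B\setminus A$ and edge costs $c_eQ(A\cap V_e)$. If $A\subseteq S(y)\subseteq B$, then $S(y)\setminus A$ is the maximal optimal set of the minor at entry cost $yQ(A)$. In time linear in the size of the instance, the minor can be represented on a tree with $O(1+|B\setminus A|)$ nodes. A minor of a path rooted at one end is again such a path.
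\end{itemize}
\end{proposition}

For $\mu\ge0$, let $S_\mu$ be the maximal optimal set of the input instance at entry cost $0$. It grows with $\mu$, from the set $S_0$ of customers at distance zero to $V$. For small $\varepsilon>0$ the set $S_{\mu+\varepsilon}$ is constant. By continuity it is optimal at $\mu$, and so it equals $S_\mu$. Hence every customer has a \emph{threshold} $\mu_v\ge0$ such that
\[
S_\mu=\{v:\mu_v\le\mu\}.
\]
At a positive threshold $\mu$, the set $\{v:\mu_v<\mu\}$ is optimal as well, again by continuity. Solving \eqref{eq:problem} amounts to computing all thresholds.

\subsection{Collapsing a branch}

Fix the gains of an instance. As $y$ decreases from $\infty$ to $0$, the set $S(y)$ runs through a chain
\[
\emptyset=P_0\subsetneq P_1\subsetneq\dots\subsetneq P_m,
\]
which \cite{AMR22} call a matryoshka.

\begin{definition}
The $i$-th \emph{block} of the instance, for $1\le i\le m$, is a new customer that stands for $P_i\setminus P_{i-1}$. Its data are
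\[
\bar q_i=Q(P_i\setminus P_{i-1}),\qquad \bar g_i=F(P_i;0)-F(P_{i-1};0).
\]
A \emph{branch} at a node $u$ consists of an edge from $u$ to a child, the sub-tree of that child, and the customers of that sub-tree. It is an instance rooted at $u$. To \emph{collapse} the branch is to delete it and place its blocks at $u$.
\end{definition}

The following statement recasts the merging rule of \cite{AMR22} as a reduction between instances.

\begin{proposition}\label{P:collapse}
Blocks have nonnegative gains. Collapsing a branch preserves the characteristic function of the whole instance. It also preserves every maximal optimal set, once each block is replaced by the customers it stands for.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:collapse}]
Let $y_i$ be the entry cost at which the maximal optimal set of the branch changes from $P_{i-1}$ to $P_i$. Then $y_1\ge\dots\ge y_m\ge0$. Both sets are optimal at $y_i$, which gives
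\[
\frac{\bar g_i}{1-\bar q_i}=y_iQ(P_{i-1}).
\]
These ratios are therefore nonnegative and nonincreasing in $i$.

Consider the one-node instance formed by the blocks, and let $J$ be its maximal optimal set at entry cost $y$. Removing $j\in J$ cannot increase the value, and adding $i\notin J$ strictly decreases it. Thus
\[
\frac{\bar g_j}{1-\bar q_j}\ge yQ(J\setminus\{j\})\ge yQ(J)>\frac{\bar g_i}{1-\bar q_i},
\]
so $J$ is an initial segment of $1,\dots,m$. The segment $\{1,\dots,i\}$ has value $F(P_i;y)$. Hence, for every $y$, the blocks and the branch have the same optimal value and corresponding maximal optimal sets.

Now take the whole instance at entry cost $y$, and fix the set $X$ selected outside the branch. Up to a term that depends only on $X$ and $y$, the objective is that of the branch at entry cost
\[
yQ(X)+\sum_{e\text{ between the root and }u}c_eQ(X\cap V_e).
\]
The same holds, with the same term, for the blocks. So each $X$ has the same best value and the same maximal best completion before and after the collapse.
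\end{proof}

\subsection{Computing characteristic functions}

We need two auxiliary procedures. They rest on standard tools, namely search trees with lazy updates and the insertion of smaller lists into a larger one. Both proofs are in the Appendix.

\begin{proposition}\label{P:structure}
Let $K$ be a function on $[0,\infty)$, initially linear with nonnegative slope. Any sequence of $k\ge2$ of the following updates can be carried out in $O(k\log k)$ time:
\begin{itemize}
\item[(i)] $K(x)\leftarrow K(x)+cx$, with $c\ge0$;
\item[(ii)] $K(x)\leftarrow K(x+c)-c$, with $c\ge0$;
\item[(iii)] $K(x)\leftarrow\max\{K(x),\,g+K(qx)\}$, with $g>0$ and $0\le q<1$.
\end{itemize}
Update (iii) also returns the number $\xi\in(0,\infty]$ such that its second term attains the maximum exactly when $x\le\xi$.
\end{proposition}

\begin{proposition}\label{P:single}
Given $\mu>0$ and a minor of the input with $k$ customers, the sets $\{v:\mu_v\le\mu\}$ and $\{v:\mu_v<\mu\}$, defined by the thresholds of that minor, can be computed in $O(k\log^2n)$ time.
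\end{proposition}

\subsection{Ordering a path from approximate gains}

From now on, a \emph{path} is an instance whose tree is a path rooted at one end. An arbitrarily small change in the gains may alter its optimal set completely. The next proposition shows that all the sets that can arise in this way lie on a single chain, which can be found quickly. Prefixes may be empty.

\begin{proposition}\label{P:order}
Consider a path with $k\le n$ customers and $O(k)$ nodes, together with estimates $\hat g_v>0$ and $\hat y\ge0$. In $O(k\log n)$ time one can order the customers so that the maximal optimal set is a prefix whenever
\[
\hat g_v\le g_v\le\kappa\hat g_v\ \text{ for all }v,\qquad \hat y\le y\le\kappa\hat y .
\]
Moreover, for any ordering, $Q(P)$ and $C(P)$ can be computed for all prefixes $P$ in $O(k\log n)$ time.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:order}]
Number the customers $1,\dots,k$ starting from the root. Let $c_j$ be the cost between customers $j-1$ and $j$, with $c_1$ measured from the root. For $x\ge0$, define the problem
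\[
\mathcal P_j(x):\qquad K_j(x)=\max_{S\subseteq[1,j]}\ \sum_{i\in S}g_i+x\Bigl(yQ(S)+\sum_{i\le j}c_iQ(S\cap[i,j])\Bigr).
\]
Up to a constant, this is the path on the first $j$ customers with all edge costs and the entry cost multiplied by $x$. Distinguishing whether $j$ is selected gives
\[
K_0(x)=yx,\qquad K_j(x)=\max\bigl\{K_{j-1}(x)+c_jx,\ g_j+K_{j-1}(q_jx)+c_jq_jx\bigr\}.
\]
We run this recursion on the \emph{estimated} data $(\hat g,\hat y)$, using updates (i) and (iii). It returns numbers $\xi_j$ such that $j$ belongs to the maximal optimal set of the estimated $\mathcal P_j(x)$ if and only if $x\le\xi_j$.

Let $S$ be the maximal optimal set for the true data $(g,y)$, and put
\[
A_j=S\cap[j+1,k],\qquad x_j=Q(A_j).
\]
Once $A_j$ is fixed, the remaining problem is the true $\mathcal P_j(x_j)$, so its maximal optimal set is $S\cap[1,j]$. We compare this problem with two others. Replacing $g$ by $\kappa\hat g$ and $y$ by $\hat y$, and then dividing by $\kappa$, turns it into the estimated $\mathcal P_j(x_j/\kappa)$. Replacing $g$ by $\hat g$, $y$ by $\kappa\hat y$ and each $c_i$ by $\kappa c_i$ turns it into the estimated $\mathcal P_j(\kappa x_j)$. By Proposition~\ref{P:basic}(b), the first change can only enlarge the maximal optimal set, and the second can only shrink it. Therefore
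\begin{equation}\label{eq:sandwich}
j\in S\ \Longrightarrow\ x_j\le\kappa\xi_j,\qquad\qquad j\notin S\ \Longrightarrow\ x_j>\xi_j/\kappa .
\end{equation}

We build the ordering by inserting $j=k,k-1,\dots,1$ into an initially empty list. Let $P$ be the shortest prefix of the current list with $Q(P)\le\kappa\xi_j$. Insert $j$ immediately after $P$, or at the end if there is no such prefix. This rule does not use the true data.

We show by downward induction that $A_j$ is a prefix of the list on $[j+1,k]$. This is clear for $j=k$. Assume it for some $j\ge1$.
\begin{itemize}
\item If $j\in S$, then $Q(A_j)\le\kappa\xi_j$ by \eqref{eq:sandwich}. So $P$ exists and $P\subseteq A_j$. Hence $A_{j-1}=A_j\cup\{j\}$ is a prefix of the new list.
\item If $j\notin S$, then $A_{j-1}=A_j$ remains a prefix unless $P$ exists and $P\subsetneq A_j$. In that case
\[
x_j\le(1-\pmin)Q(P)\le(1-\pmin)\kappa\xi_j\le\xi_j/\kappa,
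\]
which contradicts \eqref{eq:sandwich}.
\end{itemize}
Thus $S=A_0$ is a prefix of the final list. Each insertion takes $O(\log n)$ time in a balanced tree that stores the product of the $q_v$ in each of its sub-trees.

For the last assertion, add the customers to a set $P$ one at a time. Keep a balanced tree over the positions $1,\dots,k$. At the node for an interval $I=[a,b]$, store
\[
Q_I=Q(P\cap I),\qquad W_I=\sum_{j\in I}c_jQ(P\cap[j,b]).
\]
If $J$ immediately follows $I$, then $Q_{I\cup J}=Q_IQ_J$ and $W_{I\cup J}=W_IQ_J+W_J$. So one addition costs $O(\log n)$ time, and $C(P)=\sum_jc_j-W_{[1,k]}$.
\end{proof}

\section{An exact algorithm}\label{S:alg}

The algorithm finds the median threshold, splits the customers there, and recurs on both sides. The median is not known in advance, but Proposition~\ref{P:single} can compare it with any given number. We first show how to solve an instance at a value of $\mu$ that is accessible only through such comparisons.

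\subsection{Targets and the grid}

All gains are kept as affine functions $g_v(\mu)=\mu R(v)-b_v$. Here $R(v)>0$ is the expected revenue of the input customers that $v$ stands for, and $b_v=0$ for an input customer. The gain of a block has this form once the sets $P_i$ are fixed. We write $b(S)=\sum_{v\in S}b_v$.

Let $h$ be the least power of two with $h\ge5nL$, and put $H=2^h$ and $\eta=H^{-3}$. Call a number \emph{simple} if it equals $b/r$ for integers $0\le b\le H$ and $1\le r\le H$. Distinct simple numbers differ by at least $H^{-2}>2\eta$.

\begin{definition}
A \emph{target} is a number $\tau\in(0,2H]$ at distance at least $\eta$ from every simple number. A \emph{test} tells whether a given rational is less than, equal to, or greater than $\tau$.
\end{definition}

\begin{fact}\label{F:size}
Every threshold of the input is simple. In any instance derived from the input by taking minors and branches and by collapsing branches, the zero of every gain is simple. If $\mu$ is a target and two sets $P'\subsetneq P$ of such an instance have equal value at entry cost $y\ge0$, then $H^{-4}\le y\le2H^2$.
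\end{fact}

\begin{proof}[Proof of Fact \ref{F:size}]
Let $\Delta\le2^{3nL}$ be the product of all input denominators. The customers of a derived instance stand for disjoint sets of input customers. Its edge costs are sums of terms $c_eQ(A_e)$, where each input edge occurs at most once and $A_e$ is a set of input customers disjoint from all those sets. A collapse increases the constants $b_v$ by the amounts $C(P_i)-C(P_{i-1})\ge0$, whose sum is at most the cost of the deleted edges. By induction, $R(S)$, $Q(S)$, $b(S)$ and $b(S)+C(S)$ are integer multiples of $1/\Delta$ in $[0,n2^L]$. Also, $n2^L\Delta\le H$.

It follows that each zero $b_v/R(v)$ is simple. It also follows that $F(P;y)=F(P';y)$ can be written as $r\mu-b=wy$ with integers $1\le r\le H$ and $0\le b,w\le H$. Taking $y=0$ shows that the positive thresholds are simple. If $\mu$ is a target, then $|r\mu-b|\ge\eta$. Hence $w\ge1$ and $\eta/H\le y\le r\mu\le2H^2$.
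\end{proof}

Consequently, at a target, all blocks have positive gain, $S(y)$ is constant for $0\le y\le H^{-8}$, and $S(y)$ is empty for $y\ge H^8$.

Let $\ell$ be the least integer with $2^{-\ell}\le\pmin/2$. We cover $[H^{-8},H^8]$ by the grid
\[
\Gamma=\bigl\{2^i(1+j2^{-\ell}):\ -8h\le i<8h,\ 0\le j\le2^\ell\bigr\},
\]
where $i$ and $j$ are integers. Consecutive grid points have ratio at most $\kappa$. Repeated bisection of $\Gamma$ has depth $\log_2(16h)+\ell=O(\Lambda)$. The grid is never listed. We first halve the range of exponents, using a table of the numbers $2^{2^t}$ obtained by squaring, and afterwards take arithmetic means. Each middle point thus costs $O(1)$ time.

\subsection{Solving an instance at a target}

\begin{proposition}\label{P:paths}
Let $\tau$ be a target. Consider a collection of paths derived from the input, with $k=O(n)$ nodes and customers in total, whose gains are positive at $\tau$. The blocks of all these paths at $\mu=\tau$ can be computed with $O(\Lambda\log n)$ tests and $O(k\Lambda\log n)$ further time.
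\end{proposition}

\begin{algorithm}[H]
\caption{\texttt{PathBlocks}}\label{A:paths}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a collection of paths; tests for a target $\tau$}
\Output{the blocks of every path at $\mu=\tau$}
estimate all gains within a factor $\kappa$\;
bisect $\Gamma$ to split each path into minors, each tied to two consecutive grid points\;
order each minor by Proposition~\ref{P:order}, and concatenate the orderings of each path\;
determine which prefixes are maximal optimal sets, and form the blocks\;
\end{algorithm}

\medskip
\begin{proof}[Proof of Proposition \ref{P:paths}]
We describe the four steps of Algorithm~\ref{A:paths}. All optimal sets refer to $\mu=\tau$.

\medskip\noindent\textbf{Correctness.}
\emph{Step 1.} Write $g_v(\mu)=R(v)(\mu-\rho_v)$, and let $\rho=\max_v\rho_v$ over all the paths. This number is simple and smaller than $\tau$, so $\eta\le\tau-\rho\le2H$. Bisection of $\Gamma$ finds a grid point $\delta$ with $\delta\le\tau-\rho\le\kappa\delta$. Put
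\[
\hat g_v=R(v)(\rho-\rho_v+\delta)>0.
\]
Since $\rho-\rho_v\ge0$, we have $\hat g_v\le g_v(\tau)\le\kappa\hat g_v$ for every $v$.

\emph{Step 2.} Suppose we have minors of the paths on disjoint sets of customers, each with a known entry cost. One \emph{round} solves all of them, as follows. Order each minor by Proposition~\ref{P:order}, taking its entry cost as $\hat y$. The values of its prefixes are affine functions of $\mu$ with strictly increasing slopes. Compute their upper envelope. Sort the breakpoints of all these envelopes together, and locate $\tau$ among them by binary search. For each minor, this identifies the longest prefix among those of largest value at $\tau$. By Proposition~\ref{P:order}, that prefix is the maximal optimal set.

A first round computes $S(H^{-8})$ for every path, and we know that $S(H^8)=\emptyset$. A \emph{task} consists of two grid points $y'<y''$, the minor $[A,B]$ with $A=S(y'')$ and $B=S(y')$, and the number $Q(A)$. Tasks with $A=B$ are discarded. Each path starts with the task for $[H^{-8},H^8]$.

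To split a task, let $y$ be its middle grid point and solve its minor at entry cost $yQ(A)$. By Proposition~\ref{P:basic}, the solution is $S(y)\setminus A$. From it and the current minor we build the tasks for $[y',y]$ and $[y,y'']$. Tasks of equal depth have disjoint sets of customers, so a single round splits them all. We stop when $y'$ and $y''$ are consecutive grid points.

\emph{Step 3.} In a final task we have $y''\le\kappa y'$. Order its minor by Proposition~\ref{P:order} with $\hat y=y'Q(A)$. Then $S(y)\setminus A$ is a prefix for \emph{every} $y\in[y',y'']$. For each path, concatenate these orderings by decreasing $y'$. The result is an ordering of $S(0)$ in which every $S(y)$, $y\ge0$, is a prefix.

\emph{Step 4.} A path with $S(0)=\emptyset$ has no blocks. For each other path, consider the polyhedron
\[
E=\bigl\{(\mu,y,t):\ y\ge0,\ \ t\ge\mu R(P)-b(P)-C(P)+yQ(P)\ \text{ for every prefix }P\bigr\}.
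\]
By Step 3, a prefix is one of the sets $S(y)$ if and only if it is the longest prefix whose constraint is tight at some point of $E$ with $\mu=\tau$.

Two distinct prefixes have different revenues, so $E$ contains no line. Compute the vertices of all these polyhedra, sort their $\mu$-coordinates, and locate $\tau$ by binary search. If $\tau$ equals one of the coordinates, put $\mu'=\tau$. Otherwise, choose a rational $\mu'$ in the same open interval between coordinates as $\tau$.

On the relative interior of a face of $E$, the set of tight constraints is constant. The projection of this relative interior on the $\mu$-axis is either the coordinate of a vertex or an open interval whose finite ends are coordinates of vertices. Hence the same sets of tight constraints occur at $\mu'$ as at $\tau$. The sets $P_i$ are therefore the longest best prefixes at the known value $\mu'$, as $y$ ranges over $[0,\infty)$. They are read off from an upper envelope of lines in $y$. Their differences give the blocks, with gains affine in $\mu$.

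\medskip\noindent\textbf{Complexity.}
Step 1 uses $O(\Lambda)$ tests and $O(k+\Lambda)$ time. Step 2 has $O(\Lambda)$ rounds. Each uses $O(\log n)$ tests and $O(k\log n)$ time, including the construction of the next minors. Step 3 takes $O(k\log n)$ time. The intersection of $k$ half-spaces in $\mathbb R^3$ can be computed in $O(k\log k)$ time \citep{PM79}, so Step 4 uses $O(\log n)$ tests and $O(k\log n)$ time.
\end{proof}

\begin{proposition}\label{P:tree}
Let $\tau$ be a target, and consider a minor of the input with $k$ customers. Its maximal optimal set at $\mu=\tau$ and entry cost $0$ can be computed with $O(\Lambda\log^2n)$ tests and $O(k\Lambda\log^2n)$ further time.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:tree}]
The procedure, which we call \texttt{SolveAtTarget}, works in phases. From each leaf other than the root, walk up to the first node that is the root or has at least two children. The branches traced in this way are paths with no edges or customers in common. Compute their blocks by Proposition~\ref{P:paths} and collapse them all. Repeat until only the root is left.

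\medskip\noindent\textbf{Correctness.}
All gains are positive at $\tau$ initially, and they remain so by Fact~\ref{F:size}. By Proposition~\ref{P:collapse}, no phase changes the maximal optimal set. At the end all customers lie at the root, so all are selected. Expanding them gives the answer.

\medskip\noindent\textbf{Complexity.}
If a node other than the root is a leaf after a phase, then at least two of the collapsed paths were attached to it. So each phase at least halves the number of leaves, and there are $O(\log n)$ phases. The size of the instance never grows.
\end{proof}

\subsection{Computing all thresholds}

We can now prove the main result.

\begin{theorem}\label{T:main}
Consider PPTP-T on a tree with $n$ nodes, with rational data of $L$ bits and smallest probability $\pmin>0$. A deterministic algorithm using
\[
O\bigl(n\log^5n\cdot\log(nL/\pmin)\bigr)
\]
arithmetic operations and comparisons computes all thresholds $\mu_v$ exactly. For every $\lambda>0$, the set $\{v:\lambda\mu_v\le1\}$ is the maximal optimal set of problem \eqref{eq:problem}, and
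\begin{equation}\label{eq:value}
z(\lambda)=\sum_{v\in V}p_v\pi_v\max\{0,\,1-\lambda\mu_v\}.
\end{equation}
\end{theorem}

\begin{algorithm}[H]
\caption{\texttt{AllCosts}}\label{A:all}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a minor with customer set $U$ and positive thresholds}
\Output{$\mu_v$ for all $v\in U$}
\lIf{$U=\emptyset$}{\Return}
let $\mu^*$ denote the (unknown) $\lceil|U|/2\rceil$-th smallest threshold in $U$\;
$S^-\leftarrow\texttt{SolveAtTarget}(\mu^*-\eta)$,\quad $S^+\leftarrow\texttt{SolveAtTarget}(\mu^*+\eta)$\;
$\mu_v\leftarrow\bigl(C(S^+)-C(S^-)\bigr)/\bigl(R(S^+)-R(S^-)\bigr)$ for all $v\in S^+\setminus S^-$\;
call \texttt{AllCosts} on the minors $[\emptyset,S^-]$ and $[S^+,U]$\;
\end{algorithm}

\medskip
\begin{proof}[Proof of Theorem \ref{T:main}]
The customers in $S_0$ have threshold $0$. We apply Algorithm~\ref{A:all} to $[S_0,V]$. Within a call, $C$ denotes the cost function of the current minor.

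\medskip\noindent\textbf{Correctness.}
We maintain that each call receives a minor $[S_\alpha,S_\beta]$ of the input, for some $0\le\alpha\le\beta$. By Proposition~\ref{P:basic}(c), its maximal optimal set at $\mu\in[\alpha,\beta]$ is $S_\mu\setminus S_\alpha$. This set is empty at $\alpha$ and equals $U$ at $\beta$. By monotonicity, the customers of $U$ have the same thresholds in the minor as in the input.

Since $\mu^*$ is simple and positive, both $\mu^*-\eta$ and $\mu^*+\eta$ are targets. A test for either target amounts to comparing $\mu^*$ with a known rational $\mu$. If $\mu\le0$, then $\mu^*>\mu$. Otherwise, compute the two sets of Proposition~\ref{P:single}. We have $\mu^*\le\mu$ exactly when the first has at least $\lceil|U|/2\rceil$ elements, and $\mu^*<\mu$ exactly when the second does. So Proposition~\ref{P:tree} applies.

No other threshold lies within $\eta$ of $\mu^*$. Hence
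\[
S^-=\{v\in U:\mu_v<\mu^*\},\qquad S^+=\{v\in U:\mu_v\le\mu^*\}.
\]
Both sets are optimal at $\mu^*$, so the quotient computed by the algorithm equals $\mu^*$. The two new minors have the required form.

The function $\mu\mapsto\max_S(\mu R(S)-C(S))$ vanishes at $0$ and has right derivative $R(S_\mu)$. It therefore equals $\sum_vp_v\pi_v\max\{0,\mu-\mu_v\}$. Multiplying by $\lambda=1/\mu$ gives \eqref{eq:value}.

\medskip\noindent\textbf{Complexity.}
A call with $|U|=k$ makes $O(\Lambda\log^2n)$ tests, each of cost $O(k\log^2n)$. These dominate its work, which is $O(k\Lambda\log^4n)$. The two new minors have disjoint sets of at most $k/2$ customers each. Summing over the $O(\log n)$ levels of the recursion gives $O(n\Lambda\log^5n)$.
\end{proof}

The thresholds also solve two related problems.

\begin{corollary}\label{C:uses}
Under the assumptions and within the bound of Theorem~\ref{T:main}, one can find:
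\begin{itemize}
\item[(a)] for a fixed cost $c_0>0$, a set that maximizes $R(S)/(c_0+C(S))$;
\item[(b)] for a budget $D\ge0$, a probability distribution over selections that maximizes the mean of $R(S)$, subject to the mean of $C(S)$ being at most $D$.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{C:uses}]
By \eqref{eq:value}, $C(S_\mu)=\sum_{v\in S_\mu}p_v\pi_v\mu_v$. So sorting the thresholds gives the revenue and cost of every set of the chain $(S_\mu)$.

(a) Let $\lambda>0$ be the best ratio. The sets attaining it are exactly the maximizers of $R-\lambda C$. Thus $S_{1/\lambda}$ attains it, and it suffices to scan the chain.

(b) If $D\ge C(V)$, select $V$. Otherwise, mix the two consecutive sets of the chain whose costs enclose $D$, so that the mean cost is $D$. Both sets maximize $\mu R-C$ for the same $\mu>0$. Hence no distribution of mean cost at most $D$ has a larger mean revenue.
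\end{proof}

\section{Conclusions}\label{S:concl}

We have shown that the optimal selections of PPTP-T for all unit travel costs can be computed exactly with $O(n\log^5n\cdot\log(nL/\pmin))$ arithmetic operations. When $L$ and $1/\pmin$ are polynomial in $n$, this is within a polylogarithmic factor of the time needed to read the data.

The dependence on $\pmin$ comes from the accuracy required in Proposition~\ref{P:order}. We do not know whether the problem for all costs has a strongly polynomial near-linear algorithm. It would also be useful to lower the power of the logarithm and to treat networks with cycles.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{P:basic}]
For any two sets $S$ and $S'$,
\begin{multline*}
Q(S\cup S')+Q(S\cap S')-Q(S)-Q(S')\\
=Q(S\cap S')\bigl(1-Q(S\setminus S')\bigr)\bigl(1-Q(S'\setminus S)\bigr)\ge0 .
\end{multline*}
Applying this to each term of $F=F(\,\cdot\,;y)$ gives
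\[
F(S\cup S')+F(S\cap S')\ge F(S)+F(S').
\]
So a union of optimal sets is optimal, which proves (a).

Each change in (b) replaces $F$ by a function $F'$ such that $F'-F$ is nondecreasing under inclusion. If $S$ and $S'$ are the maximal optimal sets of $F$ and $F'$, then
\[
F'(S\cup S')-F'(S')\ge F(S\cup S')-F(S')\ge F(S)-F(S\cap S')\ge0 .
\]
Thus $S\cup S'$ is optimal for $F'$, and $S\subseteq S'$.

For (c), let $X\subseteq B\setminus A$. Then $Q(A\cup X)=Q(A)Q(X)$ and
\[
C(A\cup X)-C(A)=\sum_ec_eQ(A\cap V_e)\bigl(1-Q(X\cap V_e)\bigr).
\]
So $F(A\cup X;y)$ differs by a constant from the value of $X$ in the minor at entry cost $yQ(A)$. The new edge costs are computed in one pass from the leaves. Then delete the edges with no customer below them. Suppress each non-root node with one child and no customer, adding the costs of its two edges. This preserves all values and leaves $O(1+|B\setminus A|)$ nodes.
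\end{proof}

\begin{proof}[Proof of Proposition \ref{P:structure}]
Every update keeps $K$ convex, nondecreasing and piecewise linear. Store its pieces, as triples (left end, intercept, slope), in a balanced search tree that supports split and join. An affine map is applied to all triples of a sub-tree by recording it at the root of that sub-tree, and it is passed to the children when they are accessed. A search, split, join or affine update then takes $O(\log k)$ time. Update (i) is one affine map. Update (ii) discards the part to the left of $c$ and applies one affine map.

Consider update (iii). If $K$ is constant, add $g$ and return $\xi=\infty$. Otherwise, let $K'$ be the right derivative and put $d(x)=K(x)-K(qx)$. This function is continuous and unbounded, with $d(0)=0$. It is nondecreasing, because $K'(x)\ge qK'(qx)$. Hence $\xi=\max\{x:d(x)\le g\}$ is finite and positive, and it has the stated property.

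The new function is $g+K(qx)$ on $[0,\xi]$ and $K(x)$ on $[\xi,\infty)$. The old breakpoints in $[q\xi,\xi]$ disappear, those below $q\xi$ are divided by $q$, and one breakpoint is created at $\xi$. If $q=0$, the left part is the single piece $g+K(0)$. Once $\xi$ is known, the update takes $O(1)$ tree operations.

To find $\xi$, note that $xK'(x)$ is nondecreasing. So one search gives
\[
x_0=\sup\{x:(1-q)xK'(x)\le g\}.
\]
By convexity,
\[
(1-q)xK'(qx)\le d(x)\le(1-q)xK'(x).
\]
Thus $d(x)\le g$ if $x<x_0$, and $d(x)>g$ if $qx>x_0$. Consequently $q\xi\le x_0\le\xi$.

From $x_0$, walk right over the breakpoints $a$ as long as $d(a)\le g$. If $q>0$, also walk left from $x_0$ over the breakpoints $a$ as long as $d(a/q)>g$. These walks identify the pieces of $K$ immediately to the right of $\xi$ and of $q\xi$. Hence they give the affine expression of $d$ immediately to the right of $\xi$. Its slope is positive, so $\xi$ is the solution of one linear equation.

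Each step of a walk costs $O(\log k)$ time. Every breakpoint passed lies in $[q\xi,\xi]$ and is deleted. Since at most $k$ breakpoints are ever created, the total time is $O(k\log k)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:single}]
The two sets are the maximal optimal sets at $\mu+\varepsilon$ and $\mu-\varepsilon$, for all small $\varepsilon>0$. Every quantity computed below is affine in $\varepsilon$, so we carry $\varepsilon$ symbolically and compare lexicographically. Distinct nested sets have different revenues, so they never have equal value at entry cost $0$. It follows that the pieces of a characteristic function correspond one-to-one to the sets $P_i$, and its breakpoints to the blocks. The gain of a block is the positive difference of the two adjacent intercepts, and its number $\bar q_i$ is the ratio of the two adjacent slopes.

We maintain characteristic functions by Proposition~\ref{P:structure}. With each breakpoint we store a linked list of the customers that its block stands for. An instance without customers has $K(y)=y$.

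Adding an edge of cost $c$ above the root is update (ii). The lists of the discarded breakpoints are dropped.

Adding a customer $v$ at the root is update (iii), with $g=g_v$ and $q=q_v$. The new maximal optimal set is $\{v\}\cup S(q_vy)$ for $y\le\xi$, and $S(y)$ for $y>\xi$. So the list at $\xi$ consists of $v$ and the lists of the deleted breakpoints.

Process the tree from the leaves. At a node $u$, start from the function of a branch with the most customers, or from $K(y)=y$ if $u$ is a leaf. Add the customers at $u$ and the blocks of all other branches, one at a time. By Proposition~\ref{P:collapse}, this gives the characteristic function and the blocks of the sub-tree of $u$. At the root, the union of all lists is the required set.

A branch has no more blocks than customers. A branch whose blocks are added in this way holds at most half of the customers of the sub-tree of $u$, so each customer lies in at most $\log_2k$ such branches. There are therefore $O(k\log n)$ updates, and they take $O(k\log^2n)$ time.
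\end{proof}

\end{document}
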